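# On the Admissible Sets for which Lagrange Multipliers Force Metric Regularity Somewhere

Claude

*Autonomous unpublished manuscript*

Let $C$ be a closed convex set in a Banach space $X$, described by a convex inequality for which Lagrange multipliers exist for all continuous convex objectives. We ask when the inequality must be metrically regular at one point at least. If $C$ has nonempty relative interior, it is metrically regular on a dense open subset of the boundary. If the relative interior is empty, and $X$ is reflexive or its density is smaller than every measurable cardinal, then for any prescribed gauge there is a Lipschitz description which has multipliers and satisfies the corresponding error bound at no point. This characterization is valid in all Banach spaces if and only if there are no measurable cardinals. In a weakly compactly generated space, the description can always be chosen independently of the gauge exactly when the space does not contain $\ell_1$.

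*Keywords:* Convex function, constraint qualification, Lagrange multiplier, metric regularity, relative interior, measurable cardinal

*2020 Mathematics Subject Classification:* 90C25, 49K27, 46B26, 03E55

## 1. Introduction

Let $C$ be a nonempty closed convex proper subset of a real Banach space $X$. By a *description* of $C$ we mean a convex function $h:X\to\mathbb R\cup\{\infty\}$ such that $C=[h\le 0]:=\{x\in X\mid h(x)\le 0\}$. Minimizing a function $g$ on $C$ then becomes the problem

$$\text{minimize}\quad g(x)\quad\text{s.t.}\quad h(x)\le 0. \tag{P}$$

We say that $h$ is *qualified* if, for every continuous convex $g:X\to\mathbb R$ and every solution $\overline x$ of (P), there exists $\lambda\ge0$ such that $\lambda h(\overline x)=0$ and $\overline x$ minimizes $g+\lambda h$ on $X$; here $0\cdot\infty:=\infty$. By Tiba and Zălinescu [16, Props. 2.4, 2.5], this amounts to the validity at every $x\in C$ of the basic constraint qualification

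$$N(C,x)=\bigcup\{\partial(\lambda h)(x)\mid \lambda\ge0,\ \lambda h(x)=0\}. \tag{BCQ}$$

A sufficient condition for (BCQ) at $x$ is *metric regularity* at $x$:

$$\exists\, r,\gamma>0,\ \forall\, y\in B(x,r)\ :\ h_+(y)\ge\gamma\, d_C(y), \tag{MR}$$

where $h_+:=\max\{h,0\}$ and $d_C$ is the distance to $C$. Weaker estimates are obtained from a *gauge*, that is, a nondecreasing function $\varphi:\mathbb R_+\to\mathbb R_+$ vanishing only at $0$:

$$\exists\, r,\gamma>0,\ \forall\, y\in B(x,r)\ :\ h_+(y)\ge\gamma\,\varphi(d_C(y)). \tag{EB$_\varphi$}$$

For instance, every Hölder error bound implies (EB$_\varphi$) with $\varphi(t)=e^{-1/t}$.

Tiba and Zălinescu [16, Sect. 3.1] asked whether (MR) is also necessary for the existence of multipliers. They proved that it is in finite dimensions, under a continuity assumption on the directional derivative of $h$. The case of finitely many differentiable constraints on $\mathbb R^n$ is due to Li [13]. An example of Bauschke, Borwein and Tseng [4] in $\mathbb R^4$ shows that some assumption is needed. For a given system, what has to be added to (BCQ) is now well understood. We refer to Zheng and Ng [19] and Hu [10] for the strong BCQ, and to Wei and Yao [17] for its nonconvex versions. For the parallel relation between strong CHIP and linear regularity see [1, 3, 6, 14].

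These results leave open how much regularity follows from the multipliers alone. We fix the admissible set, let its description vary, and put the question of [16] in its weakest form:

*For which sets $C$ is every qualified description metrically regular at one point at least?*

To our knowledge this question has not been considered. The answer involves the interior $\operatorname{ri}C$ of $C$ in its closed affine hull.

If $\operatorname{ri}C\ne\emptyset$, every qualified description satisfies (MR) on a dense open subset of the boundary of $C$. Suppose instead that $\operatorname{ri}C=\emptyset$, and that $X$ is weakly compactly generated (in particular, separable or reflexive) or has density smaller than every measurable cardinal. Then for each gauge $\varphi$ there is a qualified Lipschitz description for which (EB$_\varphi$) fails at *every* point of $C$ (Theorem 3.7). This applies to the positive cone and to the set $\{u\mid |u|\le1\}$ in $L^p(0,1)$, $1\le p<\infty$, and to all infinite dimensional compact convex sets.

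The restriction on $X$ cannot be dropped if a measurable cardinal exists. In fact, the condition $\operatorname{ri}C\neq\emptyset$ answers our question in all Banach spaces if and only if there is no such cardinal (Corollary 4.2).

Section 2 treats sets with nonempty relative interior, by a category argument. Section 3 contains the construction of nowhere regular descriptions, which is the main part of the paper, and an application to families of convex sets. In Section 4 we examine the role of the cardinality assumption and the dependence of the description on the gauge.

## 2. Qualified descriptions of sets with nonempty relative interior

We write $U_X$ for the closed unit ball of $X$ and $B(x,r):=x+rU_X$. Standard facts of convex analysis are used as in [18]. We denote by $\mathcal A$ the set of continuous affine functions $a:X\to\mathbb R$ with $a\le0$ on $C$, and by $a'\in X^*$ the linear part of $a$. We say that $a\in\mathcal A$ *supports $C$ at* $x\in C$ if $a(x)=0$ and $a'\ne0$. For every nonempty set $D$,

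$$a\le0\ \text{ on } D\quad\Longrightarrow\quad a\le\|a'\|\,d_D\ \text{ on }X. \tag{1}$$

For $p\in C$ we consider the tangent cone with vertex $p$:

$$K_p:=p+\overline{\operatorname{cone}}(C-p)=\{y\in X\mid a(y)\le0\ \text{ for all }a\in\mathcal A\text{ with }a(p)=0\}. \tag{2}$$

Taking $g=-a$ in (P), we see that a qualified description $h$ has the following property:

$$a\text{ supports }C\text{ at some point}\quad\Longrightarrow\quad\exists\,\lambda>0\ :\ a\le\lambda h_+. \tag{3}$$

The descriptions we construct satisfy a stronger condition, of Farkas–Minkowski type (cf. [12]). We call a description $h$ *strongly qualified* if it is finite, nonnegative, $1$-Lipschitz, and

$$\forall\, a\in\mathcal A,\ \exists\,\lambda>0\ :\ a\le\lambda h. \tag{4}$$

Such an $h$ is qualified. Indeed, let $g:X\to\mathbb R$ be continuous and convex with $v:=\inf_Cg>-\infty$. The sandwich theorem gives $a\in\mathcal A$ with $v-g\le a$, and then (4) gives $\lambda$ with $\inf_X(g+\lambda h)=v$. Thus a multiplier exists even when (P) has no solution.

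The first lemma is a known quantitative form of the Bishop–Phelps theorem; we prove it in the form needed.

**Lemma 2.1.** *Let $q\in C$ and $y\in X\setminus C$. Then there exist $z\in C\cap B(q,2\|y-q\|)$ and a function $a$ supporting $C$ at $z$ such that $\|a'\|\le3$ and $a(y)\ge d_C(y)$.*

**Proof.** By Ekeland's principle [8], there is $z\in C$ with $\|y-z\|\le\|y-q\|$ which minimizes $\|y-\cdot\|+\frac12\|\cdot-z\|$ on $C$. The sum rule yields $w^*,e^*\in X^*$ such that
$$\|w^*\|=1,\quad \langle y-z,w^*\rangle=\|y-z\|,\quad \|e^*\|\le\tfrac12,\quad w^*+e^*\in N(C,z).$$
Take $a:=2\langle\cdot-z,w^*+e^*\rangle$. □

The next lemma is the usual argument for the existence of quasi-relative interior points (see Borwein and Lewis [5]).

**Lemma 2.2.** *For every countable set $D\subset\overline{\operatorname{aff}}\,C$ there exists $p\in C$ such that each $a\in\mathcal A$ with $a(p)=0$ vanishes on $D$.*

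**Proof.** There is a sequence $(p_k)\subset C$ whose closed affine hull contains $D$. Choose $t_k>0$ with $\sum t_k=1$ and $\sum t_k\|p_k\|<\infty$, and put $p:=\sum t_kp_k\in C$. If $a\in\mathcal A$ and $0=a(p)=\sum t_ka(p_k)$, then $a(p_k)=0$ for all $k$. □

**Lemma 2.3.** *Let $h$ be a qualified description of $C$ and $Y:=\overline{\operatorname{aff}}\,C$. Then $h_+\ge c\,d_Y$ for some $c>0$.*

**Proof.** We may assume that $0\in C$. The set $\{x^*\in Y^\perp\mid \pm x^*\le h_+\}$ is closed, convex and symmetric, and by (3) it is absorbing in the Banach space $Y^\perp$. Hence it contains $Y^\perp\cap cU_{X^*}$ for some $c>0$. It remains to note that $d_Y$ is the support function of $Y^\perp\cap U_{X^*}$. □

**Proposition 2.4.** *Assume that $\operatorname{ri}C\ne\emptyset$ and let $h$ be a qualified description of $C$. Then (MR) holds at every point of $\operatorname{ri}C$ and on a dense open subset of $C\setminus\operatorname{ri}C$. In particular, it holds on a dense open subset of $\operatorname{bd}C$.*

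**Proof.** Assume that $0\in\operatorname{ri}C$ and put $Y:=\overline{\operatorname{span}}\,C$. The Minkowski functional $\mu$ of $C$ is continuous on $Y$, and $S:=C\setminus\operatorname{ri}C=\{y\in Y\mid\mu(y)=1\}$. The function
$$f(y):=\inf_{z\in X}\big(h_+(z)+\|y-z\|\big)$$
is $1$-Lipschitz and $0\le f\le h_+$. If $a\le\lambda h_+$ and $\|a'\|\le\lambda$, then $a\le\lambda f$. So (3) holds with $f$ instead of $h_+$.

At each $x\in S$ there is a supporting function $a$ with $\langle x,a'\rangle=1$. Therefore the closed sets
$$S_n:=\{x\in S\mid f((1+t)x)\ge t/n\ \ \forall\,t\ge0\}$$
cover $S$. By Baire's theorem, the union $G$ of their interiors in $S$ is dense and open in $S$.

Let $x$ be interior to $S_n$ in $S$. If $y\in Y\setminus C$ is close enough to $x$, then $z:=y/\mu(y)\in S_n$ and $\|z\|\le\|x\|+1$, whence
$$d_C(y)\le(\mu(y)-1)\|z\|\le n(\|x\|+1)f(y).$$
Thus for every $x\in G\cup\operatorname{ri}C$ there is $M>0$ such that $d_C\le Mf$ on a neighborhood of $x$ in $Y$. For $y\in X$ close to $x$, choose $\overline y\in Y$ with $\|y-\overline y\|\le2d_Y(y)$. Then
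$$d_C(y)\le Mf(\overline y)+\|y-\overline y\|\le Mh_+(y)+2(M+1)d_Y(y),$$
and Lemma 2.3 gives (MR) at $x$.

Finally, if $Y=X$ then $\operatorname{bd}C=S$. If $Y\ne X$ then $\operatorname{bd}C=C$, in which $\operatorname{ri}C$ is dense and open. □

Even in the plane the exceptional set need not have zero length.

**Example 2.5.** Let $C$ be the Euclidean unit disc and $F$ a nonempty closed nowhere dense subset of the unit circle $S$. Put $w(u):=1$ for $u\in F$, $w(u):=\min\{1,d_F(u)\}$ for $u\in S\setminus F$, and
$$h(y):=\sup_{u\in S}w(u)\,(\langle y,u\rangle-1)_+.$$
Since $w>0$, this description is strongly qualified. For $u\in S\setminus F$ we have $h((1+t)u)/t\to w(u)$ as $t\to0+$, because $w$ is continuous at $u$. Hence (MR) fails at every point of $F$.

## 3. Descriptions which are nowhere regular

### 3.1. Outer approximations

An *outer approximation* of $C$ is a decreasing sequence $(C_n)_{n\ge1}$ of closed convex sets containing $C$ such that every $a\in\mathcal A$ is nonpositive on some $C_n$. We call it *loose* if there are numbers $\eta_n>0$ with the following property: for every $x\in C$ and $r>0$,

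$$\exists\,y\in C_n\cap B(x,r)\ :\ d_C(y)\ge\eta_n\qquad\text{for infinitely many }n. \tag{5}$$

**Lemma 3.1.** *Let $(C_n)$ be an outer approximation of $C$, and let $\varepsilon_n>0$ satisfy $\sum\varepsilon_n\le1$. Then $h:=\sum\varepsilon_nd_{C_n}$ is a strongly qualified description of $C$, and*
$$h\le\Big(\sum\nolimits_{m>n}\varepsilon_m\Big)d_C\quad\text{on }C_n. \tag{6}$$
*If $(C_n)$ is loose and $\varphi$ is a gauge, the numbers $\varepsilon_n$ can be chosen so that (EB$_\varphi$) fails at every point of $C$.*

**Proof.** The function $h$ is convex, nonnegative and $1$-Lipschitz. By the separation theorem, $[h\le0]=\bigcap C_n=C$. If $a\le0$ on $C_n$, then $a\le\|a'\|\varepsilon_n^{-1}h$ by (1), which proves (4). Inequality (6) holds because $d_{C_m}=0$ on $C_n$ for $m\le n$, and $d_{C_m}\le d_C$ for all $m$.

In the loose case take $\varepsilon_m:=2^{-m}\min\{1,\varphi(\eta_1),\dots,\varphi(\eta_m)\}$. For $y$ as in (5) we get
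$$h(y)\le2^{-n}\varphi(\eta_n)\,r\le2^{-n}r\,\varphi(d_C(y)).$$
Since $\varphi(d_C(y))>0$ and $n$ can be arbitrarily large, (EB$_\varphi$) fails at $x$. □

We shall produce loose approximations in two ways, according to the position of $C$ in its tangent cones. For $p\in C$ let
$$W_p:=X\setminus\operatorname{cl}(K_p\setminus C).$$
This is the largest open set in which $C$ and $K_p$ coincide. We call $C$ *tight* if $W_p\cap C\ne\emptyset$ for every $p\in C$. Note that

$$a\text{ supports }C\text{ at a point of }W_p\quad\Longrightarrow\quad a(p)=0. \tag{7}$$

Indeed, such a point $q$ is a local, hence global, maximizer of $a$ on $K_p$. As $2q-p\in K_p$, we get $-a(p)=a(2q-p)\le0$.

**Proposition 3.2.** *If $C$ is not tight, then it has a loose outer approximation.*

**Proof.** After a translation we may assume that $0\in C$ and $W_0\cap C=\emptyset$. Put
$$C_n:=K_0\cap\overline{\operatorname{conv}}\,(C\cup2^{-n}U_X).$$
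Let $a\in\mathcal A$. If $a(0)=0$, then $a\le0$ on $K_0$. If $a(0)<0$, then $a\le0$ on $2^{-n}U_X$ for large $n$. So $(C_n)$ is an outer approximation.

We claim that (5) holds with $\eta_n:=4^{-n-1}$. Otherwise there are $x\in C$, $r>0$ and $N\ge2$ such that
$$d_C<4^{-n-1}\quad\text{on }C_n\cap B(x,r)\quad\text{for all }n\ge N. \tag{8}$$
Increasing $N$, we may assume that $4^{-N}+2^{1-N}(\|x\|+1)\le r$.

Take any $y\in K_0$ with $\|y-x\|<4^{-N}$, and define $y_N:=y$ and $y_{n+1}:=(1-2^{-n})y_n$ for $n\ge N$. The number $\pi:=\prod_{n\ge N}(1-2^{-n})$ is at least $1-2^{1-N}>0$. It follows that all $y_n$ lie in $K_0\cap B(x,r)$, and $y_n\to\pi y$.

We show by induction that $d_C(y_n)<4^{-n}$. This is clear for $n=N$. If $y_n=c+w$ with $c\in C$ and $\|w\|<4^{-n}$, then
$$y_{n+1}=(1-2^{-n})c+2^{-n}\big((2^n-1)w\big),\qquad\|(2^n-1)w\|\le2^{-n}.$$
Hence $y_{n+1}\in C_n$, and (8) gives $d_C(y_{n+1})<4^{-n-1}$.

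Passing to the limit we obtain $\pi y\in C$. Since $K_0$ is a cone, this shows that every point of $K_0$ at distance less than $\pi4^{-N}$ from $\pi x$ belongs to $C$. Thus $\pi x\in W_0\cap C$, a contradiction. □

### 3.2. Tight sets

Recall that $X$ has *property (C)* of Corson [7] if every family of closed convex subsets of $X$ with empty intersection has a countable subfamily with empty intersection. Weakly compactly generated spaces have this property, being weakly Lindelöf (see [9, Chs. 13, 14]). In such spaces Proposition 3.2 already covers all sets with empty relative interior.

**Proposition 3.3.** *If $X$ has property (C) and $C$ is tight, then $\operatorname{ri}C\ne\emptyset$.*

**Proof.** Assume that $0\in C$ and put $Y:=\overline{\operatorname{span}}\,C$. Given a countable set $D\subset U_Y$, apply Lemma 2.2 to $D\cup\{0\}$. By (2), the resulting point $p$ satisfies $K_p+tD\subset K_p$ for all $t\in\mathbb R$. Taking $x\in W_p\cap C$, we get $x+k^{-1}D\subset C$ for some integer $k\geq1$.

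The integer $k$ can be chosen independently of $D$. Indeed, if for each $k$ some countable $D_k$ admitted no $x$ with $x+k^{-1}D_k\subset C$, the preceding conclusion would fail for $\bigcup D_k$. With this $k$, any countably many of the sets $C-k^{-1}u$, $u\in U_Y$, have a common point. By property (C) all of them have a common point $x$, that is, $x+k^{-1}U_Y\subset C$. □

In general there are tight sets with empty relative interior. An example is the positive cone in the space of bounded, countably supported functions on an uncountable set. For such sets we use supporting functions of a special kind.

Assume for the moment that

$$0\in C,\qquad\overline{\operatorname{span}}\,C=X,\qquad\operatorname{int}C=\emptyset. \tag{9}$$

Fix a family $(u_\alpha)_{\alpha<\theta}$ of unit vectors with dense linear span, where $\theta$ is a cardinal not exceeding the density of $X$. Put
$$U_\alpha:=U_X\cap\overline{\operatorname{span}}\,\{u_\beta\mid\beta<\alpha\},$$
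so that $U_0=\{0\}$. The *level* of a nonconstant $a\in\mathcal A$ is
$$\ell(a):=\min\{\alpha<\theta\mid\langle u_\alpha,a'\rangle\ne0\}.$$
We call $a$ *flat* if it supports $C$ at a point $q$ such that $q+\delta U_{\ell(a)}\subset C$ for some $\delta>0$.

**Lemma 3.4.** *Under (9), every open set $O$ which meets $C$ contains a point at which $C$ is supported by a flat function.*

**Proof.** Since $\operatorname{int}C=\emptyset$, Lemma 2.1 provides functions supporting $C$ at points of $O$. Choose among them a function $a$ of least level $\alpha$, supporting $C$ at $q\in O$. Take $\delta>0$ with $B(q,2\delta)\subset O$.

Suppose that some $y\in q+\delta U_\alpha$ is not in $C$. Lemma 2.1 gives a function $b$ supporting $C$ at a point of $B(q,2\delta)$, with $b(y)>0\ge b(q)$. Then $b'$ does not vanish on $U_\alpha$, so $\ell(b)<\alpha$. This contradicts the choice of $a$. □

An ultrafilter is *countably complete* if it is closed under countable intersections, and *free* if it contains no singleton. A set carries a countably complete free ultrafilter if and only if its cardinality is greater than or equal to some measurable cardinal. All other cardinals are called *nonmeasurable*. Measurable cardinals are strongly inaccessible, so $\aleph_0$, $2^{\aleph_0}$, $2^{2^{\aleph_0}},\dots$ are nonmeasurable. If ZFC is consistent, it does not prove that measurable cardinals exist. For these facts see [11, Chs. 10, 12].

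In the next proof we choose sets of points in such a way that each $a\in\mathcal A$ is positive somewhere on only finitely many of them. This idea is related to the hidden sets of Banakh and Hetman [2].

**Proposition 3.5.** *Assume that the density of $X$ is nonmeasurable, $C$ is tight and $\operatorname{ri}C=\emptyset$. Then $C$ has a loose outer approximation.*

**Proof.** We may assume that $0\in C$. A loose outer approximation of $C$ in $\overline{\operatorname{span}}\,C$ is also one in $X$, and tightness does not depend on which of the two spaces is used. So we may assume (9).

*Step 1.* For $p\in C$ put
$$\Gamma_p:=\{\ell(a)\mid a\text{ is flat and }a(p)=0\}.$$
Lemma 3.4 with $O=W_p$, together with (7), shows that $\Gamma_p\ne\emptyset$. Call a set $A\subset\theta$ *negligible* if $A\cap\Gamma_p=\emptyset$ for some $p\in C$. Then $\theta$ is not negligible.

Given $(p_k)\subset C$, Lemma 2.2 yields $p\in C$ with $\Gamma_p\subset\bigcap_k\Gamma_{p_k}$. Hence countable unions of negligible sets are negligible. The same lemma applied to $\{0,u_\alpha\}$ yields $p$ with $\alpha\notin\Gamma_p$. Hence singletons are negligible.

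Every nonnegligible set $A$ is the union of two disjoint nonnegligible sets. Otherwise
$$\{E\subset\theta\mid A\setminus E\text{ is negligible}\}$$
would be a countably complete free ultrafilter on $\theta$. Splitting repeatedly, we obtain pairwise disjoint nonnegligible sets $A_1,A_2,\dots\subset\theta$.

*Step 2.* Define
$$Z_n:=\{q+su_\alpha\mid\alpha\in A_n,\ \delta>0,\ q+\delta U_\alpha\subset C,\ |s|\le\delta/n\}$$
and
$$C_n:=\overline{\operatorname{conv}}\,\Big(C\cup\bigcup\nolimits_{m\ge n}Z_m\Big).$$
We prove that $(C_n)$ is an outer approximation. Let $a\in\mathcal A$ be nonconstant, $\beta:=\ell(a)$ and $c:=|\langle u_\beta,a'\rangle|>0$. For all large $n$ we have $\beta\notin A_n$ and $\|a'\|/n\le c$. For such $n$, consider a point $y=q+su_\alpha$ of $Z_n$, with the corresponding $\delta$. Then $\alpha\neq\beta$.

If $\alpha<\beta$, then $a(y)=a(q)\le0$. If $\alpha>\beta$, then $q\pm\delta u_\beta\in C$, so $a(q)\le-\delta c$ and
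$$a(y)\le-\delta c+\delta\|a'\|/n\le0.$$
Thus $a\le0$ on $Z_n$ for all large $n$, and therefore on $C_n$ for all large $n$.

*Step 3.* Fix $n$. For every $x\in C$ there is a pair $(a,y)\in\mathcal A\times Z_n$ such that
$$\|a'\|=1,\qquad a(x)=0,\qquad a(y)>0. \tag{10}$$
Indeed, $A_n$ meets $\Gamma_x$, so there is a flat $a$ with $\|a'\|=1$, $a(x)=0$ and $\alpha:=\ell(a)\in A_n$. If $q$ and $\delta$ are as in the definition of flatness, one of the points $y=q\pm(\delta/n)u_\alpha$ satisfies (10).

Moreover, there is an integer $k_n\geq 1$ such that, for every $x\in C$, the pair in (10) can be chosen with $\|y\|\le k_n$ and $a(y)\ge1/k_n$. If not, choose for each $k$ a point $x_k\in C$ at which these bounds cannot be met with $k$ in place of $k_n$. Let $p$ be given by Lemma 2.2 for $\{x_k\mid k\ge1\}$. A pair satisfying (10) for $p$ satisfies it for every $x_k$, and it meets the bounds when $k$ is large. This is a contradiction.

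Now let $x\in C$, take such a pair $(a,y)$, and put $y_n:=x+(nk_n)^{-1}(y-x)\in C_n$. Then
$$\|y_n-x\|\le\frac{1+\|x\|}{n},\qquad d_C(y_n)\ge a(y_n)\ge\frac1{nk_n^2}.$$
So (5) holds with $\eta_n:=1/(nk_n^2)$. □

On a tight set, metric regularity at one point propagates. No assumption on $X$ is needed for this.

**Proposition 3.6.** *Let $C$ be tight and let $h$ be a description of $C$. The set $R$ of points of $C$ at which (MR) holds is either empty or dense and open in $C$.*

**Proof.** Clearly $R$ is open in $C$. Let $x_0\in R$ and $z\in C$, and take $p$ from Lemma 2.2 for $\{x_0,z\}$. For $w\in\{x_0,z\}$ and $t\in\,]0,1]$ put $H_{w,t}(y):=w+t(y-w)$. By (2), $H_{w,t}(K_p)=K_p$. Since also $H_{w,t}(C)\subset C$, we get $H_{w,t}(W_p)\subset W_p$. Applying $H_{x_0,t}$ with small $t$ to a point of $W_p\cap C$, we find $x\in W_p\cap R$.

Choose $r,\gamma>0$ such that $B(x,3r)\subset W_p$ and $h_+\ge\gamma d_C$ on $B(x,3r)$. Let $v\in B(x,r)\setminus C$. Lemma 2.1 gives a function $a$ supporting $C$ at some $q\in B(x,2r)$, with $\|a'\|\le3$ and $a(v)\ge d_C(v)$. By (7) we have $a(p)=0$, and so $a(z)=0$.

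Near $q$ we have $a\le3d_C\le3\gamma^{-1}h_+$, with equality at $q$. By convexity, $a\le3\gamma^{-1}h_+$ on $X$. For $y:=H_{z,t}(v)$ it follows that
$$d_C(y)\le t\,d_C(v)\le t\,a(v)=a(y)\le3\gamma^{-1}h_+(y).$$
The inequality $d_C(y)\le3\gamma^{-1}h_+(y)$ is trivial when $v\in C$. Hence it holds on $B(H_{z,t}(x),tr)$, and $H_{z,t}(x)\in R$. Letting $t\to0+$ gives $z\in\operatorname{cl}R$. □

### 3.3. The characterization

**Theorem 3.7.** *Let $C$ be a nonempty closed convex proper subset of a Banach space $X$. Consider the following statements:*

*(i) $\operatorname{ri}C\ne\emptyset$;*

*(ii) every qualified description of $C$ satisfies (MR) on a dense open subset of $\operatorname{bd}C$;*

*(iii) every qualified description of $C$ satisfies (MR) at some point of $C$;*

*(iv) there is a gauge $\varphi$ such that every qualified description of $C$ satisfies (EB$_\varphi$) at some point of $C$.*

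*Then (i) $\Rightarrow$ (ii) $\Leftrightarrow$ (iii) $\Rightarrow$ (iv).*

*If $X$ has property (C) or nonmeasurable density, the four statements are equivalent. More precisely, if in that case $\operatorname{ri}C=\emptyset$, then for every gauge $\varphi$ there is a strongly qualified description of $C$ for which (EB$_\varphi$) fails at every point of $C$.*

**Proof.** The implication (i) $\Rightarrow$ (ii) is Proposition 2.4, and (ii) $\Rightarrow$ (iii) $\Rightarrow$ (iv) are obvious.

Assume (iii). To prove (ii) we may suppose that $\operatorname{ri}C=\emptyset$, so that $\operatorname{bd}C=C$. By Proposition 3.2 and Lemma 3.1, $C$ is tight. Now (ii) follows from Proposition 3.6.

Finally, let $\operatorname{ri}C=\emptyset$. If $X$ has property (C), then $C$ is not tight by Proposition 3.3, and Proposition 3.2 applies. If the density of $X$ is nonmeasurable, then Proposition 3.2 or Proposition 3.5 applies. In each case $C$ has a loose outer approximation, and Lemma 3.1 gives the required description. □

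Let $E_1,\dots,E_m$ be closed convex sets with intersection $C$. This family has the *strong CHIP* if $N(C,x)=\sum_iN(E_i,x)$ for all $x\in C$. It is *metrically regular at* $x$ if $\max_id_{E_i}$ satisfies (MR) at $x$. The next result determines when the failure of regularity found in [4] can occur at all points. The passage to the epigraph in its proof is standard (see [14]).

**Corollary 3.8.** *(a) If a finite family of closed convex sets has the strong CHIP and its intersection $C\ne X$ has nonempty relative interior, then the family is metrically regular on a dense open subset of $\operatorname{bd}C$.*

*(b) If $X$ has property (C) or nonmeasurable density, and $\operatorname{ri}C=\emptyset$, then there is a closed convex set $E\subset X\times\mathbb R$ such that the pair $\{E,X\times\{0\}\}$ has intersection $C\times\{0\}$, has the strong CHIP, and is metrically regular at no point.*

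**Proof.** (a) For $h:=\max_id_{E_i}$ and $x\in C$ we have $\mathbb R_+\partial h(x)=\sum_iN(E_i,x)$. Hence (BCQ) holds on $C$, and Proposition 2.4 applies.

(b) Let $h$ be given by Theorem 3.7 for $\varphi(t)=t$, and put $E:=\operatorname{epi}h$. If $x^*\in N(C,x)$, then (4) gives $\lambda$ with $(x^*,-\lambda)\in N(E,(x,0))$. The normal cone of $X\times\{0\}$ is $\{0\}\times\mathbb R$, and that of $C\times\{0\}$ at $(x,0)$ is $N(C,x)\times\mathbb R$. So the strong CHIP holds. For the sum norm, $d_E(y,0)\le h(y)$ and $d_{C\times\{0\}}(y,0)=d_C(y)$, which excludes metric regularity at every point. □

## 4. Necessity of the assumptions

### 4.1. The restriction on the density

The cardinality assumption was used only once, to split the nonnegligible sets in Proposition 3.5. The ultrafilter which would obstruct this splitting does produce a counterexample.

**Proposition 4.1.** *Let $\mathcal U$ be a countably complete free ultrafilter on a set $I$, and put*
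$$X:=\{x\in\ell_\infty(I)\mid\{i\mid x_i=0\}\in\mathcal U\},\qquad C:=\{x\in X\mid x\ge0\}.$$
*Then $X$ is a Banach space and $C$ is a closed convex cone with $\operatorname{ri}C=\emptyset$. Nevertheless, every qualified description of $C$ satisfies (MR) on a dense open subset of $C$.*

**Proof.** By countable completeness, $X$ is a closed sublattice of $\ell_\infty(I)$. Hence $X=C-C$ and $d_C(y)=\sup_{i\in I}(-y_i)_+$. Since $\mathcal U$ is free, $X$ contains the unit vectors $e_i$. Every $x\in C$ vanishes at some $i$, and then $x-te_i\notin C$ for all $t>0$. So $\operatorname{ri}C=\emptyset$.

Let $h$ be a qualified description. Each function $y\mapsto-y_i$ supports $C$ at $0$. By (3), the sets
$$I_n:=\{i\in I\mid -y_i\le nh_+(y)\ \ \forall\,y\in X\}$$
cover $I$. By countable completeness, $I_n\in\mathcal U$ for some $n$. The function $e$ equal to $0$ on $I_n$ and to $1$ elsewhere then belongs to $C$.

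Let $x\in C$ and $t>0$. Every $y\in B(x+te,t)$ is nonnegative outside $I_n$, and so
$$d_C(y)=\sup_{i\in I_n}(-y_i)_+\le nh_+(y).$$
Thus (MR) holds at $x+te$. These points are dense in $C$, and the set of points where (MR) holds is open in $C$. □

Combining this with Theorem 3.7 we obtain the following.

**Corollary 4.2.** *The following statements are equivalent:*

*(a) in every Banach space, a nonempty closed convex proper subset has nonempty relative interior if and only if each of its qualified descriptions is metrically regular at some point;*

*(b) there are no measurable cardinals.*

### 4.2. The dependence on the gauge

In Theorem 3.7 the description is chosen after the gauge. Whether the order can be reversed depends on the space. We use two classical results. By Rosenthal's theorem [15], if $X$ contains no isomorphic copy of $\ell_1$, then every bounded sequence in $X$ has a weakly Cauchy subsequence. In the dual of a weakly compactly generated space, bounded weak$^*$ closed sets are Eberlein compacta, so every point in the weak$^*$ closure of a bounded set is the weak$^*$ limit of a sequence from that set (see [9, Chs. 13, 14]).

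**Theorem 4.3.** *For a weakly compactly generated Banach space $X$ the following statements are equivalent:*

*(a) $X$ contains no isomorphic copy of $\ell_1$;*

*(b) every nonempty closed convex set $C\subset X$ with $\operatorname{ri}C=\emptyset$ has a qualified description for which (EB$_\varphi$) fails for all gauges $\varphi$ at all points of $C$.*

*In particular, (b) holds in every reflexive space. When (a) holds, the description can be taken strongly qualified.*

**Proof.** (a) $\Rightarrow$ (b) Assume that $0\in C$ and put $Y:=\overline{\operatorname{span}}\,C$. Let $F\subset C$ be a set of $m$ points containing $0$, let $q$ be its barycenter, and let $\varepsilon\in\,]0,1]$. There is $y\in Y\setminus C$ with $\|y-q\|\le\varepsilon/m$. Separating $y$ from $C$ in $Y$ and extending to $X$, we obtain $a\in\mathcal A$ with
$$\|a'\|=\|a'|_Y\|=1 \tag{11}$$
and $a(y)>0$. Then $\sum_{x\in F}a(x)=m\,a(q)\ge-\varepsilon$, so $-\varepsilon\le a\le0$ on $F$.

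These functions form a net which tends to $0$ pointwise on $C$. The pairs $(a',a(0))$ are bounded in $(X\times\mathbb R)^*$, so they have a weak$^*$ cluster point, which lies in $Y^\perp\times\{0\}$. As $X\times\mathbb R$ is weakly compactly generated, there is a sequence $(a_k)\subset\mathcal A$ which satisfies (11) and tends to $0$ pointwise on $Y$.

Choose $w_k\in U_Y$ with $\langle w_k,a_k'\rangle\ge3/4$. Passing to subsequences, we may assume that $(w_k)$ is weakly Cauchy and that $|\langle w_k,a_{k+1}'\rangle|\le1/4$ for all $k$. Then $v_k:=w_{k+1}-w_k$ tends weakly to $0$, $\|v_k\|\le2$ and $\langle v_k,a_{k+1}'\rangle\ge1/2$.

Take $p$ from Lemma 2.2 for $\{0,v_1,v_2,\dots\}$, and put
$$C_n:=\overline{\operatorname{conv}}\,\big(C\cup\{p+v_k\mid k\ge n\}\big).$$
Let $a\in\mathcal A$. If $a(p)=0$, then $a(p+v_k)=0$ for all $k$. If $a(p)<0$, then $a(p+v_k)<0$ for large $k$. So $(C_n)$ is an outer approximation, and $h:=\sum2^{-n}d_{C_n}$ is strongly qualified by Lemma 3.1.

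For $x\in C$ and $t\in\,]0,1]$, consider the points $y_k:=x+t(p+v_k-x)\in C_k$. They lie in $B(x,t(\|p-x\|+2))$, and $h(y_k)\to0$ by (6). On the other hand,
$$\liminf d_C(y_k)\ge\liminf a_{k+1}(y_k)\ge t/2.$$
Since $t$ can be arbitrarily small, no condition (EB$_\varphi$) holds at $x$.

(b) $\Rightarrow$ (a) Suppose that a closed subspace $Z\subset X$ is isomorphic to $\ell_1$. Let $C\subset Z$ be an infinite dimensional compact convex set; then $\operatorname{ri}C=\emptyset$. Let $h$ be any qualified description of $C$. We show that $h_+(y_k)\to0$ implies $d_C(y_k)\to0$.

By Lemma 2.3 there are $z_k\in Z$ with $\|y_k-z_k\|\to0$. Every $x^*\in X^*$ attains its maximum on $C$, so (3) gives
$$\limsup\,\langle z_k,x^*\rangle\le\max_{x\in C}\,\langle x,x^*\rangle\qquad\forall\,x^*\in X^*.$$
Hence $(z_k)$ is bounded. Its weak$^*$ cluster points in $X^{**}$ belong to $C$, because $C$ is convex and weak$^*$ closed in $X^{**}$. Therefore $\{z_k\}$ is relatively weakly compact. By the theorems of Eberlein–Šmulian and Schur, every subsequence of $(z_k)$ has a further subsequence converging in norm to a point of $C$. Thus $d_C(y_k)\to0$.

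It follows that
$$\varphi(t):=\min\big\{1,\ \inf\{h_+(y)\mid d_C(y)\ge t\}\big\}$$
is a gauge, and $h_+\ge\varphi\circ d_C$ on $X$. So (b) fails. □

We collect the implications for a qualified description, using the notation of Theorem 3.7. In every Banach space,

$$\text{(i)}\ \overset{\text{Prop. 2.4}}{\Longrightarrow}\ \text{(ii)}\ \overset{\text{Props. 3.2, 3.6}}{\Longleftrightarrow}\ \text{(iii)}\ \Longrightarrow\ \text{(iv)}.$$

If $X$ has property (C) or nonmeasurable density, then also

$$\text{(iv)}\ \overset{\text{Props. 3.2, 3.3, 3.5}}{\Longrightarrow}\ \text{(i)}.$$

If a measurable cardinal exists, Proposition 4.1 gives a set satisfying (ii) but not (i). Every such set is tight, by Proposition 3.2, but we do not have a complete description of them.
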